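# A Short Proof of the H2-ALSH Quality Guarantee under Uniform Angles, and a Worst-Case Counterexample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

H2-ALSH (Huang et al., KDD 2018) is a hashing scheme for c-Approximate Maximum Inner Product (c-AMIP) search. Its main theorem asserts a success probability of at least 1/2 − 1/e. The statement places no condition on the data, but its proof assumes independent uniform angles and a large number of objects. We show that the unconditional statement is false: with the fixed candidate budget that the scheme uses, the success probability can be arbitrarily small.

We give a short proof of the guarantee in the uniform angle model, with largeness replaced by an explicit condition. The first hashed set must contain at least π/arccos b objects, where b is the scheme's interval ratio. Every parameter setting tested in the original paper satisfies this condition. The proof rests on one linear inequality and one event, and needs no integral or limit.

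**KEYWORDS:** Maximum Inner Product Search, Locality-Sensitive Hashing, Quality Guarantee

## 1 INTRODUCTION

Recommendation and classification systems often need to find, in a database D of n vectors, an object o\* whose inner product with a query q is largest. In c-AMIP search, any object achieving a fraction c of this maximum is acceptable. The H2-ALSH scheme of Huang, Ma, Feng, Fang, and Tung [6] divides D into sets of similar norm, lifts each set to a sphere, and searches the large sets with the nearest neighbor method QALSH [5]. Theorem 4.2 of [6] states that the result is a c-AMIP object with probability at least 1/2 − 1/e.

The published argument has two limitations. First, it uses assumptions that are absent from the statement: the angles between the objects and q are independent and uniform on [0, π/2], and their number is large. Second, it estimates the *mean* approximation ratio, by integrating against the density of the smallest angle. A mean of at least c does not show that the ratio reaches c with the claimed probability.

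Our starting point is that the interval ratio b of [6] defines a threshold. Once the normalized maximum inner product reaches b², every approximate nearest neighbor in the set containing o\* is a c-AMIP object. A single object at a small angle to q, in the first hashed set, ensures this for all hashed sets at once. We obtain three results.

- **A short proof (Theorem 4.3).** With independent uniform angles and at least π/arccos b objects in the first hashed set, the success probability exceeds 1/2 − 1/e. The norms and both approximation ratios are arbitrary.
- **A counterexample (Proposition 4.4).** With QALSH limited to a fixed number of candidates, as in [6], the guarantee fails on worst-case data. The literal statement therefore cannot be proved. What we prove is that statement under explicit forms of the two assumptions in its original proof.
- **A repair (Corollary 4.5).** Adding a conditional linear scan gives the guarantee on every input with a nonnegative maximum inner product.

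Sections 2 and 3 recall the problem and the scheme. Section 4 contains the proofs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Fix 0 < c < 1 < c₀. The objects and the query are nonzero vectors in ℝᵈ, and o\* is an object maximizing ⟨o, q⟩.

**Definition 2.1.** An object o is a *c-AMIP object* if ⟨o, q⟩ ≥ c⟨o\*, q⟩. A point of a finite set S is a *c₀²-approximate nearest neighbor (c₀²-ANN)* of z if its distance to z is at most c₀² times the distance from z to S.

If ⟨o\*, q⟩ < 0, no c-AMIP object exists. Otherwise o\* is one.

**Definition 2.2 (Uniform angle model).** The query and the norms of the objects are fixed arbitrarily. The angles between the objects and q are independent and uniform on [0, π/2]. The hash functions are drawn independently of the directions of the objects.

### 2.2 From MIP Search to NN Search

For ‖o‖ ≤ M, the transformation used in [6] is

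$$P(o)=\Big[o;\sqrt{M^2-\|o\|^2}\Big],\qquad Q(q)=\Big[\frac{M}{\|q\|}\,q;\,0\Big].$$

Both images have norm M, so

$$\|Q(q)-P(o)\|^2=2M^2\Big(1-\frac{\langle o,q\rangle}{M\|q\|}\Big).\tag{1}$$

### 2.3 QALSH

We describe the basic form of QALSH [5] for a set S and a query z. It has a bucket width w > 0 and a candidate budget L, which is 100 in [6, Section 5.2].

The points and the query are projected on m independent standard Gaussian vectors a₁, …, aₘ. A point y is *frequent at radius R* if |⟨aₜ, y − z⟩| ≤ wR/2 for at least αm indices t. For a standard normal Z, put

$$p_1=\Pr[\,|Z|\le w/2\,],\qquad p_2=\Pr[\,|Z|\le w/(2c_0)\,].$$

The number of such indices is binomial. Its parameter is at least p₁ if ‖y − z‖ ≤ R, and at most p₂ if ‖y − z‖ > c₀R. With the error probability 1/e used in [6], the values m and α ∈ (p₂, p₁) are chosen so that

$$2m(p_1-\alpha)^2\ge 1,\qquad e^{-2m(\alpha-p_2)^2}\le \frac{L}{2|S|}.\tag{2}$$

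If z ∈ S, which the projections reveal almost surely, it is returned at once. Otherwise the search runs in rounds, with R increasing through consecutive integer powers of c₀. It starts at a radius where no point is frequent. This is a scale-free form of the usual convention that the first radius lies below the nearest neighbor distance.

In each round, the newly frequent points are *checked*, in an order determined by the projections, by computing their distances to z. The search stops as soon as L points have been checked, or at the end of a round in which some checked point is within c₀R of z. It returns the nearest checked point.

## 3 THE H2-ALSH SCHEME

This section restates Algorithms 1 and 2 of [6].

### 3.1 Pre-processing Phase

The interval ratio b ∈ (0, 1) is given by

$$b=\sqrt{1-\frac{1-c}{c_0^4-c}},\qquad\text{equivalently}\qquad (c_0^4-c)\,b^2=c_0^4-1.\tag{3}$$

For i = 1, 2, …, let Mᵢ be the largest norm among the unassigned objects, and let Sᵢ consist of those with norm in (bMᵢ, Mᵢ]. Then M₁ > M₂ > ⋯, and the partition depends only on the norms.

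Given a threshold N₀, we call Sᵢ *hashed* if |Sᵢ| > N₀. A hashed set is transformed by P with M = Mᵢ and indexed by QALSH.

### 3.2 Query Phase

The scheme visits S₁, S₂, … and keeps the largest inner product φ found so far, initially −∞. On reaching Sᵢ, it stops if φ ≥ Mᵢ‖q‖. Otherwise it searches Sᵢ, using QALSH on Q(q) with M = Mᵢ if Sᵢ is hashed, and a linear scan if not. It returns the best object found.

We say that QALSH *succeeds on Sᵢ* if this call returns a c₀²-ANN, or would return one if it were made. For fixed data, this event depends only on the hash functions of Sᵢ.

## 4 THEORETICAL ANALYSIS

### 4.1 Quality Guarantee

We first show that b² is a threshold for correctness.

**Lemma 4.1.** *Let o\* ∈ Sᵢ and ⟨o\*, q⟩ ≥ 0. H2-ALSH returns a c-AMIP object if Sᵢ is not hashed. It also does so if ⟨o\*, q⟩ ≥ b²Mᵢ‖q‖ and QALSH succeeds on Sᵢ.*

*Proof.* If the scheme stops without searching Sᵢ, then φ ≥ Mᵢ‖q‖ ≥ ⟨o\*, q⟩, so the answer is exact. It is also exact if Sᵢ is scanned.

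Otherwise, let o be the object that QALSH returns from Sᵢ. Let x and x\* be ⟨o, q⟩ and ⟨o\*, q⟩ divided by Mᵢ‖q‖. By Equation 1, success gives 1 − x ≤ c₀⁴(1 − x\*). By Equation 3,

$$x-cx^*\ \ge\ (c_0^4-c)\,x^*-(c_0^4-1)\ =\ (c_0^4-c)(x^*-b^2)\ \ge\ 0.$$

The final answer is at least as good as o. □

The proof in [6] quotes from [5] that QALSH succeeds with probability at least 1/2 − 1/e. We include the standard argument, both for completeness and because one substitution improves its constant. We use Cantelli's inequality,

$$\Pr[X\le \mathrm{E}X-s]\le\frac{\mathrm{Var}\,X}{\mathrm{Var}\,X+s^2}\qquad(s>0),$$

and Hoeffding's inequality, Pr[X ≥ EX + s] ≤ exp(−2s²/m) for a binomial X with m trials.

**Lemma 4.2.** *For every S and z, QALSH returns a c₀²-ANN with probability at least 1/6.*

*Proof.* Let y be a nearest neighbor of z, at distance r. We may assume r > 0. Let R be the power of c₀ with r ≤ R < c₀r. Consider two events:

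1. The point y is frequent at radius R.
2. Fewer than L points farther than c₀R from z are frequent at radius R.

The collision count of y has variance at most m/4. By Equation 2, its mean exceeds αm by at least √(m/2). By Cantelli's inequality, the first event fails with probability at most (m/4)/(m/4 + m/2) = 1/3.

By Hoeffding's inequality and Equation 2, the expected number of far frequent points is at most L/2. By Markov's inequality, the second event fails with probability at most 1/2. Hence both events hold with probability at least 1/6.

When they do, the first forces the search to stop at a radius at most R. If the distance test stops it, a checked point is within c₀R. If the budget stops it, all L checked points are frequent at radius R, so the second event gives the same conclusion. Finally, c₀R < c₀²r. □

We can now prove the guarantee.

**Theorem 4.3.** *Let 0 < c < 1 < c₀ and set b by Equation 3. In the uniform angle model, suppose that the first hashed set, if there is one, has N ≥ π/arccos b objects. Then H2-ALSH returns a c-AMIP object with probability at least*

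$$\frac{1-e^{-2}}{6}\ >\ 0.144\ >\ \frac12-\frac1e,$$

*where the probability is over the data and the hash functions.*

*Proof.* If no set is hashed, Lemma 4.1 applies directly. Otherwise, let Sₕ be the first hashed set and put θ = arccos b. Let A be the event that some object of Sₕ makes an angle at most θ with q. Then

$$\Pr[A]=1-(1-2\theta/\pi)^N\ \ge\ 1-e^{-2\theta N/\pi}\ \ge\ 1-e^{-2}.$$

Fix any data for which A holds. That object has norm greater than bMₕ and cosine at least b. Thus, for every hashed set Sᵢ,

$$\langle o^*,q\rangle\ \ge\ b^2M_h\|q\|\ \ge\ b^2M_i\|q\|.$$

Whichever set contains o\*, Lemmas 4.1 and 4.2 now give a c-AMIP object with probability at least 1/6. □

**Comparison with the original argument.** For any subroutine that returns a c₀²-ANN with probability at least σ on every input, the same proof gives the bound

$$\sigma\,\big(1-(1-2\theta/\pi)^N\big).$$

If one quotes σ = 1/2 − 1/e and lets the number of objects grow, as [6] does, Lemma 4.2 is unnecessary. Its better constant is what lets us reach 1/2 − 1/e at a finite size.

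The limiting estimate of the mean ratio in [6] also follows. That calculation treats the subroutine as successful. The ratio is then at least c on A and nonnegative elsewhere, so its mean is at least c·Pr[A], which tends to c.

**The size condition.** In [6], the number of angles in a single set is replaced by n, which is then taken to be large. The relevant quantity is the size of the set. Since θ ≥ sin θ = √(1 − b²), our condition holds for every n and all norms whenever

$$N_0\ \ge\ \pi\sqrt{\frac{c_0^4-c}{1-c}}.$$

The right side is below 18 for the default c = 0.5 and c₀ = 2. It is below 40 for every setting tested in [6], where N₀ = 100. We leave open whether the size condition can be dropped in the uniform angle model.

### 4.2 Worst-Case Data

We next show that some assumption on the data is necessary, even when the maximum inner product is positive.

**Proposition 4.4.** *Fix c, c₀, N₀, the candidate budget L, and any interval ratio in (0, 1). For every n > max{N₀, L}, there are n unit vectors in ℝⁿ⁺¹ and a query with ⟨o\*, q⟩ > 0 for which H2-ALSH returns a c-AMIP object with probability at most (L + 1)/n.*

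*Proof.* Let u₀, …, uₙ be orthonormal and let D = {u₁, …, uₙ}. There is a single set, it is hashed, and M₁ = 1. On unit vectors, P and Q only append a zero.

Define the *shortlist* as the first L points that QALSH would check if it never stopped. It is a function of the projections, and it contains the answer. For the query u₀, some uⱼ lies on the shortlist with probability at most L/n, by averaging. Fix this j and consider

$$q_\varepsilon=\sqrt{1-\varepsilon^2}\,u_0+\varepsilon u_j,\qquad 0<\varepsilon<1.$$

This query has inner product ε with uⱼ and 0 with all other objects. Hence uⱼ is its only c-AMIP object.

For each aₜ, the projections of the objects and the query form a centered Gaussian vector. Its covariance is the identity, except for the two entries ε that pair uⱼ with the query. These m vectors are independent, and m does not depend on ε.

As ε → 0, their joint density converges pointwise to the joint density for the query u₀. Pointwise convergence of probability densities implies convergence in total variation (Scheffé's lemma). For small ε, the shortlist therefore contains uⱼ with probability at most (L + 1)/n. □

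With L = N₀ = 100 and n = 1000, the success probability is at most 0.101, whereas 1/2 − 1/e > 0.132.

The threshold in Lemma 4.1 also suggests a repair.

**Corollary 4.5.** *Modify H2-ALSH as follows: after searching a hashed set Sᵢ and updating φ, scan Sᵢ if φ < cb²Mᵢ‖q‖. For every N₀, D, and q with ⟨o\*, q⟩ ≥ 0, the modified scheme returns a c-AMIP object with probability at least 1/6.*

*Proof.* Let o\* ∈ Sᵢ. Extra scans do not affect the proof of Lemma 4.1. Together with Lemma 4.2, that proof leaves only the case in which QALSH searches Sᵢ and ⟨o\*, q⟩ < b²Mᵢ‖q‖. In that case, either Sᵢ is scanned or φ ≥ cb²Mᵢ‖q‖ > c⟨o\*, q⟩. □

The extra scans can cost Θ(nd) time, as they do in Proposition 4.4 for small ε.

## 5 RELATED WORKS

Shrivastava and Li [9] introduced asymmetric hashing for inner products. The lifting behind Equation 1 is due to Bachrach et al. [2] and Neyshabur and Srebro [8]. Yan et al. [11] also partition by norm, and prove correctness by examining the part that contains the target object. Their guarantee is relative to a prescribed inner product threshold.

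The closest work is [6] itself. From it we take the inequality 1 − x ≤ c₀⁴(1 − x\*), the uniform angle model, and the idea of comparing o\* with an object at a small angle. Our changes are to read b² as a threshold, which removes the integration, and to seek that object in the first hashed set. The second change avoids conditioning on the set containing o\*, which itself depends on the angles.

Lemma 4.2 is the two-event argument used by Gionis et al. [4], in the collision counting form of C2LSH [3] and QALSH [5]. Our only change is to apply Cantelli's inequality instead of Hoeffding's to the first event.

AdaLSH [7] and ProMIPS [10] obtain probability guarantees through different algorithms. ProMIPS widens its search when the current answer fails a test, and Corollary 4.5 is in the same spirit. Ahle et al. [1] prove conditional hardness results for approximate inner product search. We are not aware of an earlier counterexample to, or corrected proof of, Theorem 4.2 of [6].

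## 6 CONCLUSIONS

With a fixed candidate budget, the quality guarantee of H2-ALSH fails on worst-case data. It holds with the claimed constant in the uniform angle model, provided that the first hashed set has at least π/arccos b objects. In that model, one object at a small angle to the query is likely to exist, and a linear inequality then turns the nearest neighbor guarantee into a c-AMIP guarantee.
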